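# The Price of an Unknown Link in Dimension Reduction With Normal Inputs and Sliced Responses

Claude

*Autonomous unpublished manuscript*

Sliced inverse regression was designed for the model $y=f(\beta_1\mathbf x,\ldots,\beta_K\mathbf x,\epsilon)$ with $f$ unknown. This article determines how many observations it costs not to know $f$. We take $\mathbf x$ to be normal in $\mathbf R^p$ with unknown mean and covariance, and $y$ to be sliced into a fixed number of classes. The link $f$ is any measurable function, $K$ is at most $\rho p$ for a fixed $\rho<1$, and the mutual information between $\mathbf x$ and $y$ is at most a fixed $J$. The benchmark is the smallest logarithmic prediction risk attainable from $n\ge p$ observations by an affine invariant rule tailored to the true $f$ and $K$. Let $p\to\infty$ with $nJ/(p\log p)\to\alpha$. If $\alpha<1$, one rule with $(1+o(1))n$ observations asymptotically matches the benchmark, uniformly over all links. If $\alpha>1$, the number of observations needed is $p^{\alpha+o(1)}$, and with any smaller power of $p$ the entire signal can be lost. We also show that the minimax cumulative regret is $(nJ-p\log p)_+ +o(n)$. It is attained to within any fixed fraction of $n$ by mixing models that use $O(n/p)$ directions and a coarse measure of length. The rules are not computationally efficient.

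KEY WORDS: Adaptive estimation; Affine invariance; Minimax regret; Multi-index model; Phase transition; Sliced inverse regression.

## 1. INTRODUCTION

A regression on many variables poses two problems: finding the directions that matter, and learning how the response depends on them. Li (1991) separated the two by means of the model

$$y=f(\beta_1\mathbf x,\ldots,\beta_K\mathbf x,\epsilon),\tag{1.1}$$

in which $\epsilon$ is independent of the $p$-dimensional input $\mathbf x$ and nothing is assumed about the link $f$. His method, sliced inverse regression (SIR), groups $y$ into slices, standardizes $\mathbf x$, and estimates the directions without fitting $f$.

Two beliefs lie behind this program, and Li states them in his Remarks 1.1 and 1.2. One is that a few projections hold most of what a sample of modest size can reveal. The other is that estimating the directions can matter more than estimating $f$. Together they suggest that, for modest samples, ignorance of $f$ should cost nothing. This is far from evident when $f$ has no smoothness and $K$ is large, for then $f$ cannot be estimated at all.

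We show that the suggestion is correct for normal inputs and sliced responses, and we find exactly where it stops being correct. Imagine a competitor who is told $f$ and $K$, and indeed the whole distribution of $(\mathbf x,y)$ up to an affine change of $\mathbf x$. The competitor has $n$ observations, each carrying at most $J$ nats of information. For $n$ between $p$ and a multiple of $p\log p$, the number of observations we need in order to predict as well, whatever the link, is

$$(1+o(1))\,n\quad\text{if }\lim\frac{nJ}{p\log p}<1,\qquad\quad e^{(1+o(1))nJ/p}\quad\text{if }\lim\frac{nJ}{p\log p}>1.\tag{1.2}$$

Thus at nine tenths of the critical sample size, knowing the link is worth a vanishing fraction of the sample. At three times the critical size, it can be worth $p^{3-o(1)}$ observations.

Here is the idea. The sample holds at most $nJ$ nats about the orientation of the model. Since a direction has $p$ coordinates, this resolves only $nJ/p$ nats of a new input. The competitor can therefore use only about $e^{nJ/p}$ features of $f$. Learning that many features is essentially free when $e^{nJ/p}\ll n$. Two things must be proved. The exponent has to be obtained with constant one, for every link. We must also show that the remaining features of $f$, useless for a single prediction, do not help in finding the directions when they act together in the likelihood.

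Section 2 defines the benchmark, and Section 3 states the results. Section 4 constructs the procedure, and Section 5 studies its risk. Section 6 gives the matching lower bounds. The longer proofs are in the Appendix.

*Remark 1.1.* Both we and the competitor observe only the slice containing $y$, and the number of slices is fixed. The results concern sample size, not computing time.

## 2. A BENCHMARK FOR DIMENSION REDUCTION

Fix an integer $H\ge2$ and numbers $0<\rho<1$ and $0<J\le\log H$. Logarithms are natural, Ent denotes entropy, and KL denotes Kullback–Leibler divergence. Let $\mathcal P$ be the class of distributions $P$ of $(\mathbf x,y)$ satisfying the following condition.

*Condition 2.1.* The input is normal in $\mathbf R^p$, with any mean and any nonsingular covariance. The response takes values in $\{1,\ldots,H\}$ and obeys (1.1) for some measurable $f$ and some $K\le\rho p$. The mutual information between $\mathbf x$ and $y$ is at most $J$.

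The last requirement is vacuous when $J=\log H$. Let $\mathbf z$ be a standardized version of $\mathbf x$, and put $\pi_h(\mathbf z)=\Pr(y=h\mid\mathbf z)$. The vector function $\pi$ depends on at most $\rho p$ linear forms. The mutual information is

$$I(\pi)=\operatorname{Ent}(E\pi)+E\,\pi\cdot\log\pi .$$

A *rule* maps a sample and a new input $\mathbf x$ to a probability vector $\hat\pi$. Its risk is $R(\hat\pi,P)=E(-\log\hat\pi_y)$. The rule is *affine invariant* if its output is unchanged when one invertible affine map is applied to all inputs, including the new one. SIR followed by a nearest-neighbor method on the extracted variates is such a rule. So is any rotation invariant method applied after standardizing by the sample mean and covariance. Our benchmark is

$$r_n(P)=\inf\{R(\hat\pi,P):\hat\pi\text{ is affine invariant and uses }n\text{ observations}\}.\tag{2.1}$$

The infimum is taken separately for each $P$, so the competitor may use full knowledge of $f$ and $K$. Clearly $r_n(P)$ is nonincreasing in $n$ and is at least $\operatorname{Ent}(y\mid\mathbf x)$.

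Let $\mathcal C_m$ be the column space of the $m\times(p+1)$ matrix with rows $(1,\mathbf x_i')$. Two configurations of $m$ inputs have the same column space exactly when they differ by an invertible affine map. Hence, writing $y^n=(y_1,\ldots,y_n)$,

$$r_n(P)=\operatorname{Ent}(y_{n+1}\mid\mathcal C_{n+1},y^n).\tag{2.2}$$

Note that $\mathcal C_m$ determines the column space of every subsample.

We next relate this formulation to earlier work. Whether a nuisance function is costly is the classical question of adaptive estimation (Bickel 1982). For model (1.1) with fixed $p$ and a smooth link, Ma and Zhu (2013) constructed efficient estimates. For growing $p$, Lin, Zhao, and Liu (2018), Lin, Li, Huang, and Liu (2021), and Huang, Tian, and Lin (2023) obtained consistency conditions and minimax rates under assumptions on the inverse regression curve.

With a known, fixed link and $n$ proportional to $p$, exact Bayes errors were studied by Barbier, Krzakala, Macris, Miolane, and Zdeborová (2019) and Aubin et al. (2018). Statistical and computational thresholds for a given link appear in Damian, Pillaud-Vivien, Lee, and Bruna (2024) and Troiani et al. (2024). These works do not compare a link-free rule with the informed optimum uniformly over all links and over $K$ of order $p$.

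Ng (2004) and Li, Zhang, and Arora (2021) used invariance to prove lower bounds for particular targets. The closest relatives of (2.1) are in discrete distribution estimation, where the competitor knows the distribution up to a permutation (Orlitsky and Suresh 2015; Valiant and Valiant 2016).

We use two criteria. The first compares our $N$ observations with the competitor's $n$:

$$\Delta(N,n)=\inf_{\hat\pi}\ \sup_{P\in\mathcal P}\{R(\hat\pi,P)-r_n(P)\}.\tag{2.3}$$

Here $\hat\pi$ is any rule, invariant or not, that uses $N$ observations. The second is the cumulative regret

$$\operatorname{Reg}(n)=\inf_{\hat\pi^{(0)},\ldots,\hat\pi^{(n-1)}}\ \sup_{P\in\mathcal P}\ \sum_{i=0}^{n-1}\{R(\hat\pi^{(i)},P)-r_i(P)\},\tag{2.4}$$

where $\hat\pi^{(i)}$ uses $i$ observations. Both criteria are nonnegative, as one sees by taking $y$ uniform and independent of $\mathbf x$.

## 3. THE THRESHOLD

All limits are taken as $p\to\infty$, with $H$, $\rho$, and $J$ fixed.

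**Theorem 3.1.** Let $\mathcal P$ be given by Condition 2.1. Suppose that $n\ge p$ and $nJ/(p\log p)\to\alpha\in[0,\infty)$. Fix $\delta>0$.

(a) If $\alpha<1$ and $N\ge(1+\delta)n$, then $\Delta(N,n)\to0$.

(b) If $\alpha\ge1$ and $N\ge p^{\alpha+\delta}$, then $\Delta(N,n)\to0$.

(c) If $\alpha>1$ and $n\le N\le p^{\alpha-\delta}$, then $\Delta(N,n)\to J$.

The limit in (c) is the whole difference between ignoring $\mathbf x$ and knowing the regression exactly. The transition is therefore from no loss to total loss.

**Theorem 3.2.** For the same class and any sequence $n\ge p$,

$$\operatorname{Reg}(n)=(nJ-p\log p)_+ +o(n).\tag{3.1}$$

For each $\varepsilon>0$, the affine invariant procedure of Section 4, suitably tuned, has regret at most $(nJ-p\log p)_+ +\varepsilon n$ for large $p$. Its component models use at most $Cn/p$ directions and a bounded number of classes of $|\mathbf z|$. The constant $C$ depends only on $\varepsilon,H,\rho,J$.

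*Remark 3.1.* The lower bounds hold already for $K=1$, with the mean and covariance revealed to us. In the worst case, an unknown function of $\rho p$ variables thus has the same threshold and the same exponent as an unknown function of one variable.

*Remark 3.2.* Part (a) also holds for any bounded loss on a finite set of decisions, such as misclassification, with the benchmark defined by that loss. The argument is in Section 5.

## 4. A MIXTURE OF INDEX MODELS

We first measure how much of a function remains visible when its orientation is known only to $D$ nats. Let $\nu$ be Haar probability measure on the orthogonal group $O(p)$. For a probability measure $\mu$ on $O(p)$ and a standard normal $\mathbf z$, define

$$T_\mu\varphi(\mathbf z)=\int\varphi(U'\mathbf z)\,\mu(dU),\qquad\|\varphi\|_D=\sup_{\mu\le e^D\nu}E|T_\mu\varphi(\mathbf z)|.\tag{4.1}$$

This seminorm is rotation invariant, and $|E\varphi|\le\|\varphi\|_D\le E|\varphi|$. For vector functions we add the seminorms of the coordinates.

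For $0<\tau<1/H$, let $\Pi_\tau$ be the set of probability vectors with all entries at least $\tau$. Write $L=\log(1/\tau)$ and

$$u(\mathbf z)=(|\mathbf z|^2-p)/\sqrt{2p}.$$

A *division into shells* cuts an interval $[-u_0,u_0]$ into $S$ equal parts, the inner shells, and treats its complement as one outer shell. Let $s(\mathbf z)$ be the shell containing $u(\mathbf z)$. Coordinates of $\mathbf z$ are written $z^{(j)}$.

**Theorem 4.1.** Fix $\tau$, $\eta>0$, and $c>0$. There are a division into shells and a constant $C$ with the following property. For large $p$ and $1\le D\le cp\log p$, there is a finite set $\mathcal Q$ of $\Pi_\tau$-valued functions

$$q(\mathbf z)=q_0(z^{(1)},\ldots,z^{(d)},s(\mathbf z)),\qquad d\le C(1+D/p),$$

each $q_0$ being $p^C$-Lipschitz in its first $d$ arguments, such that

$$\log|\mathcal Q|\le e^{D/p}\,p^{o(1)}.\tag{4.2}$$

Every $\Pi_\tau$-valued function $\pi$ of at most $\rho p$ linear forms satisfies, after a rotation of its argument,

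$$\|\pi-q\|_D\le\eta,\qquad|E(\pi-q)\cdot\log q|\le\eta\tag{4.3}$$

for some $q\in\mathcal Q$.

The proof occupies Sections A.1–A.4. We record one consequence. By (4.3) and Gibbs's inequality,

$$E\,q\cdot\log q\le E\,\pi\cdot\log q+\eta\le E\,\pi\cdot\log\pi+\eta.$$

Also $\sum_h|E\pi_h-Eq_h|\le\eta$, and entropy is $L$-Lipschitz on $\Pi_\tau$ for this distance. Therefore

$$I(q)\le I(\pi)+(L+1)\eta.\tag{4.4}$$

The procedure has three small tuning constants $t,\tau,\eta$, chosen in that order.

1. Set $n_1=\min\{n,\lfloor(1-t)p\log p/(J+4t)\rfloor\}$, $n_0=\lfloor(1-t)n_1\rfloor$, and $D=n_1(J+4t)$.
2. Take the set $\mathcal Q$ of Theorem 4.1, with $c=1$.
3. Let $Q_q$ be the distribution of $(\mathcal C_{n_0},y^{n_0})$ when the inputs are standard normal and the responses follow $q$. Form $\bar Q=|\mathcal Q|^{-1}\sum_{q\in\mathcal Q}Q_q$.
4. For $i<n_0$, output the conditional distribution under $\bar Q$ of $y_{i+1}$ given $(\mathcal C_{i+1},y^i)$.
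5. For $i\ge n_0$, output the smoothed frequencies $(1+\#\{j\le i:y_j=h\})/(i+H)$.

*Remark 4.1.* Step 5 is what the worst case calls for beyond the threshold, and is not meant as practical advice. Its risk is at most $\operatorname{Ent}(y)+H/(i+1)$. This follows from Jensen's inequality and the bound $E(1+B)^{-1}\le\{(i+1)a\}^{-1}$ for a binomial$(i,a)$ variable $B$.

## 5. SAMPLING PROPERTIES

The next lemma connects the seminorm with prediction. It is proved in Section A.5.

**Lemma 5.1.** Let $t>0$, $n\ge1/t$, $D=n(J+4t)$, and $m\le n$. Take independent standard normal inputs $\mathbf z_1,\ldots,\mathbf z_{m+1}$. For $i\le m$, draw $y_i$ independently from $\ell_i(\mathbf z_i)$, where $I(\ell_i)\le J+t$. Put

$$O=(\mathcal C_m,y^m),\qquad O^+=(\mathcal C_{m+1},y^m).$$

There is a function $b(O)\ge0$ with $Eb(O)\le2e^{-c_0n}$, where $c_0>0$ depends only on $t$ and $H$, such that

$$E\Big[\sum_h\big|E\{\varphi_h(\mathbf z_{m+1})\mid O^+\}\big|\ \Big|\ O\Big]\le\|\varphi\|_D+4b(O)\tag{5.1}$$

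whenever $\varphi$ is a difference of two probability vector functions.

The following result says that links close in the seminorm generate nearly the same invariant data, per observation. The links themselves may be far apart. The proof is in Section A.6.

**Theorem 5.1.** Given $0<t<1$ and $\tau$, there is an $\eta>0$ such that the following holds for all large $n_1$, uniformly in $p$. Let $D=n_1(J+4t)$ and $n_0=\lfloor(1-t)n_1\rfloor$. If $\pi$ and $q$ are $\Pi_\tau$-valued, have information at most $J+t$, and satisfy $\|\pi-q\|_D\le\eta$, then

$$\operatorname{KL}(Q_\pi\|Q_q)\le tn_1 .$$

Below, $\omega(\tau)$ denotes quantities that depend only on $\tau$ and $H$ and tend to zero with $\tau$. We write $\pi^\tau=(1-H\tau)\pi+\tau$. This amounts to replacing each response by a uniform one with probability $H\tau$, so $I(\pi^\tau)\le I(\pi)$.

### 5.1. The Upper Bound in Theorem 3.2

Choose $\eta$ small enough for Theorem 5.1, and such that $(L+1)\eta\le t$. Given $P\in\mathcal P$, let $q\in\mathcal Q$ approximate $\pi^\tau$ as in (4.3). The rotation in Theorem 4.1 does not affect $Q_\pi$. By (4.4) and Theorem 5.1, $\operatorname{KL}(Q_{\pi^\tau}\|Q_q)\le tn$.

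The distribution of $\mathcal C_{n_0}$ does not depend on the link, so

$$\operatorname{KL}(Q_\pi\|Q_q)=E_\pi\{-\log Q_q(y^{n_0}\mid\mathcal C_{n_0})\}-\operatorname{Ent}_\pi(y^{n_0}\mid\mathcal C_{n_0}).$$

Changing one response changes the logarithm by at most $L$. The random replacement that turns $\pi$ into $\pi^\tau$ therefore changes the first term by at most $nH\tau L$. It increases the entropy by at most the conditional entropy of the new responses given the old, which is at most $n\omega(\tau)$. Consequently,

$$\operatorname{KL}(Q_\pi\|\bar Q)\le\log|\mathcal Q|+tn+n\omega(\tau).\tag{5.2}$$

Since $D\le(1-t)p\log p$, (4.2) gives $\log|\mathcal Q|\le p^{1-t+o(1)}=o(n)$.

Expand the left side of (5.2) by the chain rule, in the order $\mathcal C_1,y_1,\mathcal C_2,y_2,\ldots$. All terms are nonnegative. By (2.2), the term for $y_{i+1}$ equals $R(\hat\pi^{(i)},P)-r_i(P)$. Hence (5.2) bounds the regret of Step 4.

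By Remark 4.1, Step 5 adds at most $(n-n_0)J+O(\log n)$. With $\theta_t=(1-t)J/(J+4t)$,

$$(n-n_0)J\le(nJ-p\log p)_+ +(1-\theta_t+t)nJ+2J.$$

Taking $t$ and $\tau$ small proves the upper bound. The bound on the number of directions follows from $D\le n(J+4t)$ and $n\ge p$. ∎

### 5.2. Proof of Theorem 3.1(a)

By discarding observations, we may assume that $N=\lceil(1+\delta)n\rceil$ with $(1+\delta)\alpha<1$. Run the procedure with horizon $N$. Its rules are affine invariant, so the excess risks $e_i=R(\hat\pi^{(i)},P)-r_i(P)$ are nonnegative. Their sum is at most $\varepsilon N$.

Average the rules $\hat\pi^{(n)},\ldots,\hat\pi^{(N-1)}$. By convexity of the loss and monotonicity of $r_i$, this average has risk at most $r_n(P)+\varepsilon N/(N-n)$. Since $\varepsilon$ is arbitrary, (a) follows. ∎

For Remark 3.2, scale the loss to $[0,1]$. Choose $i$ uniformly from the same range, and make the best decision under $\hat\pi^{(i)}$. The number $e_i$ is the expected divergence of the conditional distribution in (2.2) from $\hat\pi^{(i)}$. By Pinsker's inequality, our decision loses at most $\sqrt{2e_i}$ against the best invariant decision based on $i$ observations. Now average over $i$.

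### 5.3. Proof of Theorem 3.1(b)

We may take $N=\lceil p^{\alpha+\delta}\rceil$. Choose $t$ with $\alpha(J+4t)/J<\alpha+\delta/2$, and apply Theorem 4.1 with $D=n(J+4t)$. Then $\log|\mathcal Q|\le p^{\alpha+\delta/2}$ for large $p$. Given $P$, let $q$ approximate $\pi^\tau$, and absorb the rotation into $\mathbf z$.

We first show that $q$ predicts almost as well as the competitor. Let $\hat\pi$ be the optimal rule in (2.2). Put $\lambda=-\log\hat\pi^\tau$, a function of $O^+$ with entries in $[0,L]$. Apply Lemma 5.1 with $m=n$, $\ell_i=\pi$, and $\varphi=\pi^\tau-q$. It gives

$$r_n(P)\ge E\,\pi^\tau\cdot\lambda-\omega(\tau)\ge E\,q\cdot\lambda-L\eta-\omega(\tau)-o(1).$$

Gibbs's inequality gives $q\cdot\lambda\ge-q\cdot\log q$. Using the second part of (4.3), we obtain

$$-E\,\pi\cdot\log q\le r_n(P)+(L+1)\eta+\omega(\tau)+o(1).\tag{5.3}$$

It remains to compete with $q$. From the first $N'=\lfloor N/2\rfloor$ inputs, compute the mean $\bar{\mathbf x}$ and the matrix $W$ of centered sums of squares and products. Set

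$$\hat u(\mathbf x)=\{(N'-p)(\mathbf x-\bar{\mathbf x})'W^{-1}(\mathbf x-\bar{\mathbf x})-p\}/\sqrt{2p}.$$

For a new input, the quadratic form equals $|\mathbf z-\bar{\mathbf z}|^2$ divided by an independent $\chi^2_{N'-p}$ variable. As $N'/p\to\infty$, we have $\hat u-u\to0$ in probability. Since $u$ is asymptotically normal, the shell $\hat s$ of $\hat u$ equals $s(\mathbf z)$ with probability tending to one.

Let $[\,\cdot\,]$ round each coordinate to a grid on $[-p,p]$ with spacing $p^{-C-1}$. On the remaining observations, minimize the empirical logarithmic loss over the predictors

$$\mathbf x\mapsto q_0([A\mathbf x+a],\hat s(\mathbf x)),\qquad q\in\mathcal Q,\quad A\in\mathbf R^{d\times p},\quad a\in\mathbf R^d.$$

By the Lipschitz bound, one of them has risk $-E\,\pi\cdot\log q+o(1)$.

For $m$ pairs $(\mathbf x_i,t_j)$, Sauer's lemma allows at most $(m+1)^{p+1}$ patterns of the indicators $1\{\beta\mathbf x_i+\beta_0>t_j\}$. The logarithm of the number of loss patterns on the sample is therefore at most

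$$\log|\mathcal Q|+O(pd\log p)=o(N).$$

The losses lie in $[0,L]$. By symmetrization and Hoeffding's inequality, the empirical minimizer has expected risk within $o(1)$ of the best in the class. All these estimates are uniform in $P$. Combine them with (5.3), taking $\tau$ and then $\eta$ small. ∎

## 6. A LEAST FAVORABLE EXAMPLE

Let $\mathbf x$ be standard normal, and cut the range of $x^{(1)}$ into $M$ cells of equal probability. A *table* assigns a label in $\{1,\ldots,H\}$ to each cell. The response is the label of the cell containing $x^{(1)}$, except that with a fixed probability it is replaced by a uniform label. Choose that probability so that

$$\operatorname{Ent}(y\mid\mathbf x)=h_0:=\log H-J.$$

Every table gives a member of $\mathcal P$ with $K=1$.

### 6.1. The Risks With and Without the Table

Draw the table uniformly at random. If the new input falls in a cell not seen before, its response is uniform given all the data. Thus every rule based on $i$ observations has average risk at least

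$$(1-i/M)\log H.\tag{6.1}$$

On the other hand, uniformly over $M$ and over tables,

$$\sum_{i<n}\{r_i(P)-h_0\}\le(p+1)\log(5M\log p)+4p\log H+o(n).\tag{6.2}$$

To prove (6.2), we construct invariant rules that use the table. Predict the first $4p$ responses uniformly, and compute the mean $\bar{\mathbf x}$ and covariance $\hat\Sigma$ of those inputs. Apply Gram–Schmidt to $\mathbf x_1-\bar{\mathbf x},\ldots,\mathbf x_p-\bar{\mathbf x}$ in the inner product given by $\hat\Sigma^{-1}$. The coordinates $\tilde{\mathbf x}$ of $\mathbf x-\bar{\mathbf x}$ in this basis are affine invariant.

With probability tending to one, $|\bar{\mathbf x}|\le1$ and the eigenvalues of $\hat\Sigma$ lie in $[1/5,3]$, since the extreme eigenvalues converge to $1/4$ and $9/4$ (Bai and Yin 1993). On this event, $x^{(1)}=a'\tilde{\mathbf x}+a_0$ with $|(a,a_0)|\le2$.

Take a net of this ball with radius $(M\log p)^{-1}$ and at most $(5M\log p)^{p+1}$ points. The point nearest to $(a,a_0)$ reproduces $x^{(1)}$ at a new input with root mean squared error $O((M\log p)^{-1})$. A wrong cell requires either an error larger than $(M\sqrt{\log p})^{-1}$ or a value of $x^{(1)}$ within that distance of a cut point. Both events have probability $o(1)$.

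Each net point, together with the table, specifies response probabilities. Apply the map $\pi\mapsto\pi^\tau$ to them. The nearest point then has risk at most $h_0+\omega(\tau)+o(1)$. The sequential Bayes mixture over the net is affine invariant. Its cumulative loss exceeds that of any net point by at most the logarithm of the size of the net. Letting $\tau\downarrow0$ proves (6.2).

### 6.2. The Lower Bound in Theorem 3.2

Only $nJ>p\log p$ needs attention. Take $M=\lceil n\log p\rceil$. The right side of (6.2) is then $p\log p+o(n)$, because $p\log(n/p)$ and $p\log\log p$ are both $o(n)$. Summing (6.1) and subtracting, we find that the average regret is at least

$$n\log H-nh_0-p\log p-o(n)=nJ-p\log p-o(n).\qquad∎$$

### 6.3. Proof of Theorem 3.1(c)

Choose $\alpha_1$ with $\max(1,\alpha-\delta)<\alpha_1<\alpha$, and take $M=\lceil p^{\alpha_1}\rceil$. Let $\bar r_i$ be the average of $r_i(P)$ over tables. Fix $1\le\alpha_0<\alpha_1$, and put $n'=\lfloor\alpha_0p\log p/J\rfloor$.

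By part (b), some rule with $o(M)$ observations has risk at most $r_{n'}(P)+o(1)$ for every table. Hence (6.1) forces $\bar r_{n'}\ge\log H-o(1)$. Monotonicity and (6.2) now give

$$n'\{J-o(1)\}+(n-n')(\bar r_n-h_0)\le\{\alpha_1+o(1)\}\,p\log p.$$

It follows that

$$\limsup(\bar r_n-h_0)\le J\,\frac{\alpha_1-\alpha_0}{\alpha-\alpha_0}.$$

Letting $\alpha_0\uparrow\alpha_1$ shows that $\bar r_n\to h_0$. Since $N=o(M)$, (6.1) yields $\liminf\Delta(N,n)\ge\log H-h_0=J$. The frequency rule of Remark 4.1 gives the reverse inequality. ∎

## 7. THE ROLE OF STANDARDIZATION

Suppose that the mean and covariance are known to everyone, and that the competitor need only be invariant under rotations of $\mathbf z$. Theorems 3.1 and 3.2 remain true. In the upper bounds, replace $\mathcal C_m$ by the Gram matrix of $\mathbf z_1,\ldots,\mathbf z_m$. Apart from (2.2), the proofs use only that this statistic is rotation invariant and is compatible with deleting and permuting observations. The lower bounds carry over because affine invariant rules are rotation invariant. Thus estimating the covariance changes neither the threshold nor the exponent.

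In this variant, $K=p$ must be excluded. A competitor could read an arbitrarily fine table indexed by $|\mathbf z|$ without any data. We have not settled whether $K=p$ can be admitted in the affine problem. Nonnormal inputs and unsliced responses are also left open.

## APPENDIX

### A.1. Averaging Over Rotations

For a subspace $B$, let $E_B$ denote conditional expectation given $|\mathbf z|$ and the projection $\mathbf z_B$. Operator norms refer to $L^2$ of the standard normal distribution.

**Lemma A.1.** If $\mu\le e^D\nu$ and $0\le d\le p-2$, there is a $d$-dimensional subspace $B$ with

$$\|T_\mu(I-E_B)\|^2\le\gamma:=\frac{8D}{(d+1)p}.$$

The proof combines conditioning to reduce dependence (Montanari 2008; Raghavendra and Tan 2012) with the passage from a gradient bound to a spectral bound (see Ollivier 2009). Ellis, Kindler, Lifshitz, and Minzer (2024, Theorem 2.1) give a related bound with no exceptional subspace, for $D$ below a multiple of $p$.

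*Proof.* Let $U\sim\mu$. Let $\mathcal D(B)\in[0,D]$ be the divergence between the distributions of the restriction $U|_B$ under $\mu$ and under $\nu$. For orthonormal $a,b\perp B$, put

$$e(B,a,b)=E\big|E(Ub\mid U|_B,Ua)\big|^2 .$$

Under $\nu$, given $U|_B$ and $Ua$, the vector $Ub$ is uniform on the unit sphere of a space of dimension $m=p-\dim B-1$. The moment generating function of that uniform distribution is at most $\exp(|\theta|^2/2m)$. Hence a distribution with mean $v$ has divergence at least $m|v|^2/2$ from it. The chain rule gives

$$\mathcal D(B+\operatorname{span}\{a,b\})\ge\mathcal D(B)+\tfrac12(p-\dim B-1)\,e(B,a,b).$$

Start from $B=\{0\}$, and adjoin a pair whenever $e(B,a,b)>\gamma$. If this could be done $j=\lfloor d/2\rfloor+1$ times, we would have $D>\gamma j(p-j)/2\ge D$, because $(d+1)/2\le j\le p/2$. So there is a $B$ of dimension at most $d$ with

$$e(B,a,b)\le\gamma\quad\text{for all orthonormal }a,b\perp B.\tag{A.1}$$

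Let $\varphi$ be a spherical harmonic of positive degree on the unit sphere of $B^\perp$. Define

$$\chi(w)=E\{\varphi(U'w)\mid U|_B\}$$

on the unit sphere of $(UB)^\perp$. This is a spherical harmonic of the same degree. With spherical gradients and normalized surface measure,

$$E\int|\nabla\chi|^2=\int E\langle U\nabla\varphi(a),\nabla\chi(Ua)\rangle\,da .$$

For fixed $a$, the vector $\nabla\varphi(a)$ is nonrandom and orthogonal to $B$ and $a$, while $\nabla\chi(Ua)$ is a function of $(U|_B,Ua)$. By (A.1), the integrand is at most

$$\sqrt\gamma\,|\nabla\varphi(a)|\,\{E|\nabla\chi(Ua)|^2\}^{1/2}.$$

The Cauchy–Schwarz inequality yields $E\int|\nabla\chi|^2\le\gamma\int|\nabla\varphi|^2$. Dividing by the common Laplacian eigenvalue gives $E\int\chi^2\le\gamma\int\varphi^2$. Different degrees are orthogonal, so this holds for every square integrable $\varphi$ with mean zero on the sphere.

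Now let $\varphi$ be a function on $\mathbf R^p$ with $E_B\varphi=0$. Apply the last inequality on each sphere where $\mathbf z_B$ and $|\mathbf z|$ are fixed, and integrate. Jensen's inequality removes the conditioning on $U|_B$ and gives $\|T_\mu\varphi\|_2^2\le\gamma\|\varphi\|_2^2$. Enlarging $B$ to dimension $d$ only shrinks the set of such $\varphi$. ∎

### A.2. Reduction to Gaussian Test Functions

Let $\Psi_d(k)$ be the class of functions on $\mathbf R^d$ of the form

$$\psi(\zeta)=E\,g\{\Gamma\zeta+(I-\Gamma\Gamma')^{1/2}\xi_0\},\qquad\xi_0\sim N(0,I_d).$$

Here $|g|\le1$, and $\Gamma$ is a $d\times d$ contraction with $-\frac12\log\det(I-\Gamma\Gamma')\le k$. The eigenvalues of $I-\Gamma\Gamma'$ are at least $e^{-2k}$, so $\psi$ is $e^k$-Lipschitz by Pinsker's inequality. If $\psi\in\Psi_{d_0}(k)$ and $W$ is a $d\times d_0$ matrix with orthonormal columns, then $\psi(W'\,\cdot)\in\Psi_d(k)$.

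**Lemma A.2.** Fix $\eta_0>0$ and $c>0$. There is a division into shells, depending only on $\eta_0$ and $\rho$, such that the following holds for large $p$ and $1\le D\le cp\log p$. Put

$$d_0=\lceil8D/(p\eta_0^2)\rceil,\qquad k=D/p+1.$$

If $|\varphi|\le1$ and $\varphi$ depends only on $s(\mathbf z)$ and at most $\rho p+\log^2p$ linear forms, then

$$\|\varphi\|_D\le5\eta_0+S\sup\big|E\,\varphi(\mathbf z)\,\psi(B'\mathbf z)\,1\{s(\mathbf z)=j\}\big|.$$

The supremum is over inner shells $j$, functions $\psi\in\Psi_{d_0}(k)$, and $p\times d_0$ matrices $B$ with orthonormal columns.

*Proof.* We must bound $\langle T_\mu\varphi,g\rangle$ for $|g|\le1$ and $\mu\le e^D\nu$. Apply Lemma A.1 to $T_\mu$ and to its adjoint, which has the same form. We obtain $d_0$-dimensional subspaces $A$ and $B$ with

$$\|T_\mu-E_AT_\mu E_B\|\le2\eta_0.$$

Use the same letters for orthonormal bases. Write $E_B\varphi=\varphi_0(B'\mathbf z,u)$ and $E_Ag=g_0(A'\mathbf z,u)$, with $|\varphi_0|,|g_0|\le1$. Then

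$$\langle T_\mu\varphi,g\rangle\le2\eta_0+\int E\{\varphi_0(B'\mathbf z,u)\,g_0(A'U\mathbf z,u)\}\,\mu(dU).\tag{A.2}$$

Put $\Gamma=A'UB$. Under $\nu$, this matrix has density proportional to $\det(I-\Gamma\Gamma')^{(p-2d_0-1)/2}$ on the set of contractions (Eaton 1989, chap. 7). That set has volume at most $2^{d_0^2}$. Integrating over the cube $|\Gamma_{ij}|\le1/p$ shows that the normalizing integral is at least $\frac12(2/p)^{d_0^2}$. Hence

$$\mu\{-\tfrac12\log\det(I-\Gamma\Gamma')>k\}\le2p^{d_0^2}e^{D-(p-2d_0-1)k}=e^{-p+O(\log^3p)}.\tag{A.3}$$

This is the source of the constant one in the exponent of (4.2). Fix $U$ outside the event in (A.3).

For a subspace $V$ of codimension $m$,

$$u=\frac{|\mathbf z_V|^2-\dim V}{\sqrt{2p}}+\frac{\chi_m^2-m}{\sqrt{2p}},\tag{A.4}$$

with the second term independent of $\mathbf z_V$. As $m\to\infty$, that term is within $o(1)$ of $N(0,m/p)$ in total variation. When $\dim V\le2d_0$, the first term tends to zero in probability. We may then replace $u$ by an independent standard normal variable, at a cost $o(1)$ in total variation.

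Make this replacement in the expectation in (A.2), with $V$ spanned by $B$ and $U'A$. Integrate $A'U\mathbf z$ given $B'\mathbf z$, and then restore $u$. Uniformly in $U$, the expectation becomes

$$E\{\varphi(\mathbf z)\,\psi(B'\mathbf z,u)\}+o(1).$$

Here each $\psi(\cdot,u)$ belongs to $\Psi_{d_0}(k)$, with the same $\Gamma$ and with $g=g_0(\cdot,u)$.

The outer shell contributes at most $u_0^{-2}$, by Chebyshev's inequality. On each inner shell, replace $\psi(\cdot,u)$ by its Lebesgue average over $u$, which is again in $\Psi_{d_0}(k)$. To bound the error, let $V$ be spanned by $B$ and the linear forms in $\varphi$, and condition on $\mathbf z_V$. Then $\varphi$ is constant on shells. By (A.4), the conditional distribution of $u$ is within $o(1)$ of a normal distribution with variance $\sigma^2\ge(1-\rho)/2$.

On shells of width $w=2u_0/S$, such a normal density differs from its shell averages by at most $w/\sigma$ in $L^1$. The replacement therefore costs at most $w/\sigma+o(1)$. Choose $u_0$ and $S$ so that $u_0^{-2}\le\eta_0$ and $w/\sigma\le\eta_0$. Summing over the inner shells completes the proof. ∎

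### A.3. Counting the Test Functions

**Lemma A.3.** If $d,k=O(\log p)$, then $\Psi_d(k)$ has a subset with logarithmic size at most $e^kp^{o(1)}$ that approximates every member within $o(1)$ in $L^1(N(0,I_d))$.

*Proof.* We use the truncation argument for importance sampling (see Chatterjee and Diaconis 2018). Let $\xi$ and $\zeta$ be jointly normal standard vectors with cross-covariance $\Gamma$. Let $\kappa(\xi,\zeta)$ be their density relative to the product of the marginals. Then $\psi(\zeta)$ is the integral of $g(\xi)\kappa(\xi,\zeta)$ against the standard normal distribution of $\xi$.

Let $c_j$ be the singular values of $\Gamma$. Under the joint distribution, diagonalization gives

$$\log\kappa=-\tfrac12\sum_j\log(1-c_j^2)+\tfrac12\sum_jc_j(a_j^2-b_j^2),$$

with independent standard normal $a_j,b_j$. The mean is at most $k$, and the variance is $\sum c_j^2\le2k$. Put $\Lambda=\exp\{k+(\log p)^{2/3}\}$. Chebyshev's inequality gives $\Pr(\kappa>\Lambda)=o(1)$.

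Take $m=\lceil\Lambda\log p\rceil$ independent standard normal points $\xi_i$. Attach independent signs $\sigma_i$ with conditional means $g(\xi_i)$. Splitting $\kappa$ at $\Lambda$, we get

$$E\Big\|\frac1m\sum_i\sigma_i\kappa(\xi_i,\cdot)-\psi\Big\|_1\le(\Lambda/m)^{1/2}+2\Pr(\kappa>\Lambda)=o(1).$$

Since $m$ is polynomial in $p$, some realization has error $o(1)$ and all $|\xi_i|\le p$.

The function $\kappa(\xi_i,\cdot)$ is the density of $N(\Gamma'\xi_i,I-\Gamma'\Gamma)$ relative to $N(0,I_d)$. The covariance has eigenvalues between $p^{-O(1)}$ and $1$. Round the entries of the mean and covariance to multiples of a sufficiently small fixed power of $p$. By Pinsker's inequality, this changes the density by at most $1/p$ in $L^1$.

There are $p^{O(d^2)}$ rounded densities, and hence at most $(2p^{O(d^2)})^m$ signed averages. The logarithm of this number is at most $e^kp^{o(1)}$. Replace each average that approximates a member of $\Psi_d(k)$ by such a member. This at most doubles the error. ∎

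### A.4. Proof of Theorem 4.1

The iteration below is the weak regularity method of Frieze and Kannan (1999), in the form used by Trevisan, Tulsiani, and Vadhan (2009). Testing the approximation against its own loss follows Gopalan, Hu, Kim, Reingold, and Wieder (2023).

Set $\eta_0=\eta/(20H)$, and take the shells, $d_0$, and $k$ from Lemma A.2. Choose $\theta>0$ with $HS\theta\le\eta/4$ and $L\sqrt H\theta\le\eta/2$.

Start with $q$ uniform. At each stage, consider the vector functions

$$v=\psi(B'\mathbf z)\,1\{s(\mathbf z)=j\}\,\mathbf e_h\qquad\text{and}\qquad v=\pm\frac{\log q(\mathbf z)}{L\sqrt H},$$

where $\psi,B,j$ are as in Lemma A.2 and $\mathbf e_h$ is a coordinate vector. Each has Euclidean length at most one. If $E(\pi-q)\cdot v>\theta$ for one of them, replace $q$ by the pointwise Euclidean projection of $q+\theta v$ onto $\Pi_\tau$.

Because $\pi$ takes values in this convex set, each step reduces $E|\pi-q|^2$ by at least $\theta^2$. The initial value is at most one. The iteration therefore stops within $\theta^{-2}$ steps.

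The final $q$ depends on the shell and on at most $d=d_0\lceil\theta^{-2}\rceil=O(\log p)$ linear forms. Lemma A.2 applies to each $\pi_h-q_h$. Together with the stopping condition, it gives (4.3) with $\eta/2$ in place of $\eta$.

Rotate so that these forms involve only the first $d$ coordinates. Each test function used is now in $\Psi_d(k)$. Replace it by its approximation from Lemma A.3, and repeat the same sequence of updates. Every update is Lipschitz in $q$ and in the value of $\psi$, and the number of updates is bounded. The output therefore changes by $o(1)$ in $L^1$, and (4.3) holds for large $p$. For the same reason, the output is $O(e^k)$-Lipschitz in its first $d$ arguments.

Let $\mathcal Q$ consist of the outputs of all such sequences of at most $\theta^{-2}$ updates. Lemma A.3 gives (4.2). ∎

### A.5. Proof of Lemma 5.1

Let $U\sim\nu$ be independent of the data, and set $w_i=U\mathbf z_i$. The column spaces are functions of the $w_i$. Given $w_1,\ldots,w_m$ and $y^m$, the distribution $\mu$ of $U$ has density

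$$\frac{d\mu}{d\nu}(U)=Z^{-1}\prod_{i\le m}\ell_{i,y_i}(U'w_i),$$

where $Z$ is the conditional probability of $y^m$ given $w_1,\ldots,w_m$.

The vector $w_{m+1}$ is standard normal and independent of $(U,w_1,\ldots,w_m,y^m)$. Thus the conditional mean of $\varphi_h(\mathbf z_{m+1})$ given all the $w_i$ and $y^m$ is $T_\mu\varphi_h(w_{m+1})$. By Jensen's inequality, the left side of (5.1) is at most

$$E\Big(\sum_h\|T_\mu\varphi_h\|_1\ \Big|\ O\Big).$$

Let $b_0$ be the $\mu$-measure of the set where $d\mu/d\nu>e^D/2$. Remove this part of $\mu$, and add $b_0\nu$. The result is a probability measure bounded by $e^D\nu$. Since $\sum_h|\varphi_h|\le2$,

$$\sum_h\|T_\mu\varphi_h\|_1\le\|\varphi\|_D+4b_0.$$

This proves (5.1) with $b(O)=E(b_0\mid O)$.

Finally, $Eb_0$ is the probability that the density exceeds $e^D/2$ at the true $U$. Put $\bar\ell_i=E\ell_i(\mathbf z)$ and $X_i=\log\{\ell_{i,y_i}(\mathbf z_i)/\bar\ell_{i,y_i}\}$. The logarithm of the density at the true $U$ is

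$$\sum_{i\le m}X_i+\log\Big(Z^{-1}\prod_{i\le m}\bar\ell_{i,y_i}\Big).$$

The $X_i$ are independent, with means at most $J+t$. They satisfy $Ee^{X_i}\le H$ and $Ee^{-X_i}\le1$. By Bernstein's inequality, their sum exceeds $n(J+2t)$ with probability at most $e^{-c_0n}$, for some $c_0=c_0(t,H)\le t$.

The exponential of the second term has mean at most one. That term therefore exceeds $tn$ with probability at most $e^{-tn}$. Since $n(J+3t)\le D-\log2$, the lemma follows. ∎

### A.6. Proof of Theorem 5.1

We change the link one observation at a time, as in Lindeberg's method (see Korada and Montanari 2011). The difficulty is that Lemma 5.1 holds under the altered model, whereas the data come from the true one.

For $a+b\le n_1$, let $Q_{a,b}$ be the model in which $a$ responses follow $q$ and $b$ follow $\pi$. Define

$$F(a,b)=\operatorname{KL}(Q_{0,a+b}\|Q_{a,b}),$$

computed for the statistic $(\mathcal C_{a+b},y^{a+b})$. By symmetry, the positions of the $a$ altered responses do not matter. Data processing shows that $F$ is nondecreasing in $b$ and that $0\le F(a,b)\le aL$. We want to bound $F(n_0,0)$.

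Fix $m=a+b<n_1$, and write $P=Q_{0,m}$ and $Q=Q_{a,b}$. These are mutually absolutely continuous. Adjoin one more input $\mathbf z$, and define $O$ and $O^+$ as in Lemma 5.1. Put

$$G=\sum_h\big|E_Q\{\pi_h(\mathbf z)-q_h(\mathbf z)\mid O^+\}\big|\le2.$$

The models $Q_{a+1,b}$ and $Q_{a,b+1}$ agree on $O^+$. They assign the last response the conditional probabilities $E_Q(q\mid O^+)$ and $E_Q(\pi\mid O^+)$, both in $\Pi_\tau$. Therefore

$$F(a+1,b)-F(a,b+1)\le\tau^{-1}E_PG.\tag{A.5}$$

Let $\mathcal A=\{E_Q(G\mid O)\le2\eta\}$. Lemma 5.1, with $n=n_1$, and Markov's inequality give

$$Q(\mathcal A^c)\le8\eta^{-1}e^{-c_0n_1}\le e^{-c_0n_1/2}$$

for large $n_1$. The event $\mathcal A$ is determined by $O$. The inequality $P(\mathcal A^c)\log\{1/Q(\mathcal A^c)\}\le F(a,b)+\log2$ then yields

$$P(\mathcal A^c)\le\frac{2\{F(a,b)+1\}}{c_0n_1}.\tag{A.6}$$

Let $\kappa(O)$ be the divergence between the conditional distributions of $O^+$ given $O$ under $P$ and under $Q$. By the chain rule,

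$$E_P\kappa(O)\le F(a,b+1)-F(a,b).$$

Take $\eta<1$, and set $\lambda=\frac12\log(1/\eta)$. By convexity, $e^{\lambda G}\le1+Ge^{2\lambda}/2$. On $\mathcal A$ we thus have $E_Q(e^{\lambda G}\mid O)\le2$. The variational inequality for divergence gives

$$E_P(G\mid O)\le\{\kappa(O)+1\}/\lambda\qquad\text{on }\mathcal A.\tag{A.7}$$

Combining (A.5)–(A.7), with $C_0=4/(\tau c_0)$,

$$F(a+1,b)\le F(a,b+1)+\frac{F(a,b+1)-F(a,b)+1}{\tau\lambda}+\frac{C_0\{F(a,b)+1\}}{n_1}.$$

Sum over $0\le b<n_1-a$, and put $\Phi(a)=\sum_{b=0}^{n_1-a}F(a,b)$. The middle differences telescope, so

$$\Phi(a+1)\le\Big(1+\frac{C_0}{n_1}\Big)\Phi(a)+\frac{(L+1)n_1}{\tau\lambda}+C_0.$$

Since $\Phi(0)=0$, iteration gives

$$\Phi(n_0)\le n_1e^{C_0}\Big\{\frac{(L+1)n_1}{\tau\lambda}+C_0\Big\}.$$

Monotonicity in $b$ gives $\Phi(n_0)\ge tn_1F(n_0,0)$. Hence

$$\frac{F(n_0,0)}{n_1}\le\frac{e^{C_0}}t\Big\{\frac{L+1}{\tau\lambda}+\frac{C_0}{n_1}\Big\}.$$

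The constant $C_0$ does not depend on $\eta$. Choosing $\eta$ small, and then $n_1$ large, makes the right side at most $t$. ∎
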